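# Short Proofs for Minimax Regret Treatment Choice with Covariates or Imperfect Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits two finite sample results of Stoye (2010). The first says that minimax regret ignores a covariate whose effect on mean outcomes is at most twice the minimax regret value of the problem without covariates. The second gives minimax regret rules when the experiment identifies the treatment effect only up to linear bounds. I give self-contained proofs of both that avoid solving Nature's best-response problem. The first result follows from two chord inequalities and the second from one tangent inequality. In each case, a single argument covers binomial and normal experiments.

**Keywords:** Minimax regret, treatment choice, partial identification, convexity, log-concavity.

## 1 Introduction

Exact solutions are scarce in the literature on minimax regret treatment choice that began with Manski (2004). Stoye (2010) supplied two. He showed that the standard rule remains exactly optimal if one adds a covariate with a small effect (his Proposition 3) or slightly limits the validity of the experiment (his Proposition 8, which also solves the case of large distortions). I take the former to be that paper's main theorem. Because its title gives the two equal billing, I prove both.¹

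The original proofs verify equilibria of a game against Nature, and most of the work lies in finding Nature's best response. With covariates, this is a program in three variables. Two are eliminated through derivative conditions and boundary cases. The curvature of the remaining objective is then analyzed, once for binomial and once for normal data. With limited validity, the binomial objective is shown to be quasiconcave by tracking the sign of a quartic, and the normal case again needs its own computation.

These optimizations can be skipped. A two-point prior gives a lower bound on regret, so one only needs an upper bound that matches it. The shape of the rule's error probability supplies this bound. It is convex in the size of the treatment effect, which settles the covariate problem. It is also log-concave, which settles the problem of limited validity.

Later work has mainly extended the results. Ishihara and Kurisu (2024) study shrinkage rules for covariates whose effect is too large to ignore. Yata (2021) generalizes the normal case of limited validity using a modulus of continuity, and Montiel Olea, Qiu, and Stoye (2025) find further optimal rules in his setting. Qiu and Stoye (2026) still describe guessing and verifying equilibria as the primary route to the scalar result. I know of no simpler proof than Stoye's of the covariate theorem or of the binomial theorem on limited validity. The rules and least favorable priors below are his. My contribution is the verification.

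Section 2 describes the problem and the benchmark facts that I use. Sections 3 and 4 state the two results and explain the arguments, and Section 5 concludes. The appendix contains all proofs, including those of the benchmark facts.

¹ Numbering and comparisons refer to the draft of December 2010. A few constants are misprinted in the copy I used. I state them as implied by that draft's proofs and tables.

## 2 Preparing the Ground

### 2.1 The Decision Problem

A decision maker chooses between treatments 0 and 1 after seeing data $\omega$. A rule $\delta(\omega)\in[0,1]$ gives the probability of assigning treatment 1. If the true treatment effect is $\tau$, the rule's regret is
$$\tau^+-\tau\,\mathbb E\delta(\omega),\tag{1}$$
where $z^\pm=\max\{\pm z,0\}$. A rule achieves minimax regret if it minimizes the supremum of regret over states of the world. Write $(\mu_0,\mu_1)$ for the mean outcomes in the sampled population, and let $\Delta=\mu_1-\mu_0$. The benchmark problem has $\tau=\Delta$.

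In the *binomial experiment*, $N\ge1$ subjects receive treatments $t_n$ and, given these, have independent Bernoulli$(\mu_{t_n})$ outcomes $y_n$. There are three *standard designs*:

- **Independent randomization:** the $t_n$ are independent fair coin tosses.
- **Matched pairs:** $N$ is even and treatments alternate.
- **Constrained randomization:** treatments alternate, and a fair coin decides which comes first.

If assignment is a choice variable, any distribution of $(t_1,\dots,t_N)$ may be selected.

Call $V_n=(2t_n-1)(2y_n-1)\in\{-1,1\}$ the *vote* of subject $n$. A positive vote is a success of treatment 1 or a failure of treatment 0. Let $\psi(z)$ equal $0$, $1/2$, or $1$ as $z$ is negative, zero, or positive. The benchmark rule is majority vote, $\delta^B=\psi(\sum_nV_n)$.

In the *normal experiment*, one observes $\omega\sim\mathcal N(\Delta,\sigma^2)$ with $\sigma$ known, and the benchmark rule is $\delta^G=1\{\omega>0\}$. Here, means may be unrestricted or confined to $[0,1]$. In either experiment, let $K$ be the set of feasible values of $|\Delta|$, so $K$ is $[0,1]$ or $[0,\infty)$.

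### 2.2 Known Results

Let $e(\Delta)$ be the probability that the benchmark rule assigns treatment 0. In the normal experiment, $e(\Delta)=\Phi(-\Delta/\sigma)$. In the binomial experiment, $e=e_N$ is computed under independent randomization, where the votes are i.i.d. with mean $\Delta$. Define
$$R^*=\max_{d\in K}\,d\,e(d),\qquad \gamma=-e'(0).$$
Stoye denotes $R^*$ by $R^B(N)$ or $R^G(\sigma)$.

**Lemma 1**

*(i) The function $e$ is convex on $K$, and $e(0)=1/2$. In the binomial experiment, with $m=\lfloor (N-1)/2\rfloor$,*
$$-e_N'(\Delta)=\gamma_N(1-\Delta^2)^m,\qquad \gamma_N=\frac{2m+1}{2^{2m+1}}\binom{2m}{m}.\tag{2}$$

*(ii) If $\Delta\ge0$, then under each standard design, $\delta^B$ assigns treatment 0 with probability at most $e_N(\Delta)$.*

*(iii) Let $d\in K$ and $v\ge0$. Suppose two states $s_+$ and $s_-$ are feasible in which $(\mu_0,\mu_1)=\big(\frac{1\mp d}2,\frac{1\pm d}2\big)$ and $\tau=\pm v$. Then every design and rule has maximal regret at least $v\,e(d)$.*

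Parts (ii) and (iii) imply that the benchmark rules achieve minimax regret in the benchmark problem, with value $R^*$. This is due to Canner (1970), Schlag (2006), and Stoye (2009) for binomial data, and to Hirano and Porter (2009) and Tetenov (2012) for normal data. For part (ii), Stoye (2010) appeals to a computation of Schlag's. I prove the lemma for completeness and claim no novelty for it.

## 3 Adding a Covariate

Let $X$ be an observable covariate with an arbitrary known distribution. A state now specifies conditional means $\mu_{tx}$. Set $\mu_t=\mathbb E\mu_{tX}$ and $\tau(x)=\mu_{1x}-\mu_{0x}$, so that $\Delta=\mathbb E\tau(X)$. A rule may use the sampled covariates and may specify a different assignment probability $\delta_x(\omega)$ for each $x$. Its regret is the average of (1) over $X$. The *pooled rule* disregards $X$ and applies $\delta^B$ or $\delta^G$ to everyone.

The normal experiment may also reveal covariate information. Given a finite partition of covariate values and sample shares $w_j$, one observes independent signals
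$$\omega_j\sim\mathcal N\big(\mathbb E[\tau(X)\mid\text{cell }j],\ \sigma^2/w_j\big)$$
from the sampled cells, and the pooled signal is $\omega=\sum_jw_j\omega_j$. Simple random sampling corresponds to shares equal to the cell probabilities, so that $\omega\sim\mathcal N(\Delta,\sigma^2)$. A partition with one cell gives the single-signal experiment.

**Assumption 1** *$|\mu_{tx}-\mu_{tx'}|\le\kappa$ for all $t,x,x'$.*

**Proposition 1 (Stoye's Proposition 3)** *Let Assumption 1 hold with $\kappa\le2R^*$.*

*(i) In the binomial experiment with a standard design and simple random sampling with respect to $X$, the pooled rule achieves minimax regret.*

*(ii) The same combinations of design, sampling scheme, and rule achieve minimax regret if treatment assignment, stratification by $X$, or both are choice variables.*

*(iii) The corresponding statements hold in the normal experiment. If its means are confined to $[0,1]$, assume also that $\kappa\le1/2$.*

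*In each case, the minimax regret value is $R^*$.*

The idea is as follows. For $\Delta\ge0$, the pooled rule's regret is at most
$$\mathbb E\,\tau(X)^-+\Delta\,e(\Delta).$$
The first term is the cost of treating everyone alike, and the second is the cost of sampling error. The first vanishes unless $\tau$ changes sign, in which case $\Delta=2\kappa\theta$ for some $\theta\in[0,1]$. Replace the convex functions $z^-$ and $e$ by their chords. The two terms are then bounded by $R^*(1-\theta)^2$ and $R^*\big(2\theta(1-\theta)+\theta^2\big)$, which add up to $R^*$.

The proviso in (iii) says that a treatment effect of $2\kappa$ is feasible. Stoye does not state it, but his proof also treats $\Delta=\pm2\kappa$ as feasible. It is not needed if means are unrestricted. With bounded means, it holds automatically whenever $\sigma\le1.48$, which includes every variance $4\mu(1-\mu)/N$ by which he motivates the normal experiment. It cannot simply be omitted: the appendix shows that the conclusion is false for bounded means, $\kappa=2R^*$, and very large $\sigma$.

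## 4 Allowing for Imperfect Experiments

Now drop the covariate and let the effect of interest differ from the one that generates the data. For known $a\in(0,1]$ and $b>0$, the feasible values are
$$\tau\in[a\Delta-b,\ a\Delta+b]\cap[-1,1].\tag{3}$$
Let $\delta^B_M$ denote majority vote among the first $M$ subjects. Note that $\gamma=\gamma_N$ in the binomial experiment and $\gamma=1/(\sigma\sqrt{2\pi})$ in the normal one.

**Proposition 2 (Stoye's Proposition 8 and Corollary 9)** *Assume (3). Consider the normal experiment or the binomial experiment with independent randomization.*

*(i) If $b\ge1$, the rule $\delta=1/2$ achieves minimax regret. The value is $1/2$.*

*(ii) If $b<1$ and $\gamma\le a/(2b)$, the benchmark rule achieves minimax regret. The value is $\max_{d\in K}\min\{ad+b,1\}\,e(d)$.*

*(iii) If $b<1$ and $\gamma>a/(2b)$, the value is $b/2$, and minimax regret is achieved by*
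$$\delta^*=\begin{cases}\alpha\,\delta^B_M+(1-\alpha)\,\delta^B_{M-2}&\text{binomial experiment, } b<a,\\[3pt] \frac ab\,\delta^B_1+\frac12\left(1-\frac ab\right)&\text{binomial experiment, } b\ge a,\\[3pt] \Phi\big(\omega/\sqrt{\rho^2-\sigma^2}\big)&\text{normal experiment.}\end{cases}$$
*Here $M$ is the smallest odd number with $\gamma_M>a/(2b)$, the weight $\alpha$ solves $\alpha\gamma_M+(1-\alpha)\gamma_{M-2}=a/(2b)$, and $\rho=(b/a)\sqrt{2/\pi}$.*

*(iv) If assignment in the binomial experiment is a choice variable, these rules combined with independent randomization achieve minimax regret.*

The three rules in (iii) work for the same reason. Each assigns treatment 0 with a probability $h(\Delta)$ that is log-concave, equals $1/2$ at zero, and has slope $-a/(2b)$ there. The tangent to $\log h$ at zero gives $h(\Delta)\le\frac12\exp(-a\Delta/b)$. The loss from assigning treatment 0 is at most $b\exp(a\Delta/b)$, since this is at least $a\Delta+b$. The product is therefore at most $b/2$, which is the regret Nature can enforce by setting $\Delta=0$.

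## 5 Conclusion

Both results rest on the shape of one function. Convexity of the error probability makes small covariate effects irrelevant. Its log-concavity does the same for small failures of validity, and it shows that for larger ones it suffices to flatten the rule to a specific slope. The exact binomial and normal formulas enter the upper bounds only through these properties. The symmetry between treatments is used throughout, so the arguments do not cover the binomial problem in which one treatment's mean is known.

## A Proofs

### Lemma 1

I use the following *deletion* fact, a variant of a step in Stoye's proof of his Proposition 1. Deleting a uniformly chosen vote from an even number of votes leaves the expected value of $\psi(\sum V_n)$ unchanged. Indeed, a nonzero even sum keeps its sign, and a zero sum becomes $\pm1$ with equal probability.

**(i)** Symmetry gives $e(0)=1/2$. By deletion, $e_{2m+2}=e_{2m+1}$. Each of $2m+1$ votes is positive with probability $(1+\Delta)/2$, and it decides the outcome exactly when the others tie. Differentiating one vote at a time gives
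$$-e_{2m+1}'(\Delta)=\frac{2m+1}{2}\binom{2m}{m}\Big(\frac{1-\Delta^2}{4}\Big)^m,$$
which is (2). In the normal experiment, $-e'$ is the $\mathcal N(0,\sigma^2)$ density. In both cases, $-e'$ is nonincreasing on $K$, so $e$ is convex there.

**(ii)** First let $N=2k$. Constrained randomization is then matched pairs up to the order of subjects. Under either matched pairs or independent randomization, the variables $D_i=(V_{2i-1}+V_{2i})/2$ are i.i.d. with
$$\Pr(D_i=\pm1)=\frac{q\pm\Delta}2,\qquad\Pr(D_i=0)=1-q.$$
Independent randomization has $q=(1+\Delta^2)/2$. Matched pairs has the weakly smaller value
$$q=\mu_1(1-\mu_0)+\mu_0(1-\mu_1)=\frac{1+\Delta^2-(\mu_0+\mu_1-1)^2}2.$$
It therefore suffices to show that the error probability is nondecreasing in $q$ for fixed $\Delta\ge0$. With $S=D_1+\dots+D_{k-1}$,
$$\begin{aligned}\frac{\partial}{\partial q}\,\mathbb E\,\psi\Big(-\sum_{i=1}^kD_i\Big)&=k\,\mathbb E\Big[\tfrac12\psi(-S-1)+\tfrac12\psi(-S+1)-\psi(-S)\Big]\\&=\tfrac k4\big[\Pr(S=1)-\Pr(S=-1)\big].\end{aligned}$$
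This is nonnegative, because reversing all signs in a sequence with sum $-1$ replaces one factor $(q-\Delta)/2$ in its probability by $(q+\Delta)/2$.

For odd $N$, deleting a random subject from a matched pairs sample of size $N+1$ yields constrained randomization, up to order. The error probability is thus at most $e_{N+1}=e_N$.

**(iii)** Let $p_\pm$ be the densities of the data in the two states. The average of the two regrets is
$$\frac v2\Big(1-\int\delta\,(p_+-p_-)\Big).\tag{4}$$
In the binomial experiment, under any design, the votes are i.i.d. with mean $\pm d$ and independent of the treatments. Thus $p_\pm$ equals $\prod_n(1\pm dV_n)$ times a common factor. In the normal experiment, $p_+/p_-=\exp(2d\omega/\sigma^2)$. In both cases, the benchmark rule equals 1 wherever $p_+>p_-$ and 0 wherever $p_+<p_-$. It therefore minimizes (4), and the minimum is $v\,e(d)$. ∎

### Proposition 1

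**Step 1: Lower bound.** Let $d$ attain $R^*$. Take the states $s_\pm$ of Lemma 1(iii) with $v=d$ and with means that do not depend on $x$. They satisfy Assumption 1. Under any assignment and stratification, their likelihood ratio is the one just computed, and (4) holds with $\delta=\int\delta_x\,dP(x)$. Hence every design and rule has maximal regret at least $R^*$. It remains to show that the pooled rule's regret never exceeds $R^*$.

**Step 2: Upper bound.** First note that $2\kappa\in K$. In the normal experiment, this holds by hypothesis. In the binomial experiment, convexity and $e(1)=0$ give $e(d)\le(1-d)/2$, so $2\kappa\le4R^*\le1/2$.

Fix a state. By symmetry between the treatments, assume $\Delta\ge0$. Let $p$ be the probability that the pooled rule assigns treatment 0. Under simple random sampling, the data it uses are distributed as in the benchmark problem, so $p\le e(\Delta)$, by Lemma 1(ii) in the binomial case. Its regret is
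$$R=\mathbb E\,\tau(X)^+-\Delta(1-p)=\mathbb E\,\tau(X)^-+\Delta p\ \le\ \mathbb E\,\tau(X)^-+\Delta\,e(\Delta).$$
If $\tau\ge0$ everywhere, this is at most $R^*$.

Otherwise, let $c=-\inf_x\tau(x)>0$. By Assumption 1, $\tau$ takes values in $[-c,\,2\kappa-c]$. This interval contains $\Delta\ge0$, so $\Delta=2\kappa\theta$ with $\theta\in[0,1]$. On this interval, $z^-$ lies below its chord $c(2\kappa-c-z)/(2\kappa)$. Taking expectations and using $uv\le(u+v)^2/4$,
$$\mathbb E\,\tau(X)^-\le\frac{c\,(2\kappa-\Delta-c)}{2\kappa}\le\frac{(2\kappa-\Delta)^2}{8\kappa}=\frac\kappa2(1-\theta)^2.\tag{5}$$
On $[0,2\kappa]$, the function $e$ also lies below its chord. Since $2\kappa\,e(2\kappa)\le R^*$,
$$\Delta\,e(\Delta)\le2\kappa\theta\Big(\frac{1-\theta}2+\theta\,e(2\kappa)\Big)\le\kappa\,\theta(1-\theta)+R^*\theta^2.\tag{6}$$
Adding (5) and (6) and using $\kappa\le2R^*$ gives²
$$R\le R^*\big[(1-\theta)^2+2\theta(1-\theta)+\theta^2\big]=R^*.\qquad∎$$

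² The two cases correspond to Stoye's aligned and misaligned states. The first inequality in (5) is the Edmundson–Madansky bound (Madansky (1959)). The function $\Delta e(\Delta)+(2\kappa-\Delta)^2/(8\kappa)$ equals the objective in Stoye's equation (7), which he reaches through first-order conditions. Inequality (6) replaces his analysis of its curvature.

### Proposition 2

**Step 1: Lower bounds.** Apply Lemma 1(iii) with $v=\min\{ad+b,1\}$. Take $d=0$ in cases (i) and (iii), and the maximizing $d$ in case (ii). This shows that the stated values are lower bounds under every design, so (iv) will follow from the other parts. The rule $\delta=1/2$ has regret $|\tau|/2\le1/2$, which proves (i).

**Step 2: The tangent inequality.** The rules in (iii) are well defined. In the first line, $\gamma_1=1/2<a/(2b)<\gamma_N$, so $3\le M\le N$ and $\alpha\in[0,1)$. In the third, $\gamma>a/(2b)$ means $\rho>\sigma$.

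Each rule in (ii) and (iii) assigns treatment 0 with probability $h(\Delta)=\int_\Delta^\infty f$, where $f$ is the following even density:

| Rule | Density $f(z)$ |
|---|---|
| $\delta^B$ | $\gamma_N(1-z^2)^m$ on $(-1,1)$ |
| $\delta^*$, first line | $(1-z^2)^{(M-3)/2}\big[\alpha\gamma_M(1-z^2)+(1-\alpha)\gamma_{M-2}\big]$ on $(-1,1)$ |
| $\delta^*$, second line | uniform on $(-b/a,\ b/a)$ |
| $\delta^G$ | $\mathcal N(0,\sigma^2)$ |
| $\delta^*$, third line | $\mathcal N(0,\rho^2)$ |

The first three rows follow from (2) and $e_N(1)=0$. The last holds because that rule applies $\delta^G$ after adding independent $\mathcal N(0,\rho^2-\sigma^2)$ noise to $\omega$. Write $g=f(0)$, so $g=\gamma$ in case (ii) and $g=a/(2b)$ in case (iii).

Each $f$ is log-concave, being normal or a product of positive concave functions on an interval. It is standard that $h$ inherits this property (see Bagnoli and Bergstrom (2005)). Indeed, where $f>0$,
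$$\frac{h(\Delta)}{f(\Delta)}=\int_0^\infty\frac{f(\Delta+u)}{f(\Delta)}\,du$$
is nonincreasing because the integrand is. Hence $(\log h)'=-f/h$ is nonincreasing. The tangent to $\log h$ at zero gives $h(\Delta)\le\frac12\exp(-2g\Delta)$, which extends to the endpoints by continuity. Since $1+z\le\exp z$,
$$(1+2g\Delta)\,h(\Delta)\le\tfrac12\quad\text{for every feasible }\Delta.\tag{7}$$

**Step 3: Upper bounds.** By symmetry, assume $\tau\ge0$, so regret is $\tau\,h(\Delta)$.

In case (iii), $\tau\le a\Delta+b=b(1+2g\Delta)$, and (7) bounds regret by $b/2$.

In case (ii), $h=e$. If $\Delta\ge0$, regret is at most $\min\{a\Delta+b,1\}\,e(\Delta)$, which is at most the stated value. If $\Delta<0$, then $a\ge2bg$ gives $\tau\le b(1+2g\Delta)$. By (7), regret is at most $b/2$, which is the stated maximand at $d=0$. ∎

### The Proviso in Proposition 1(iii)

Nothing above depends on this part. Let the means in the normal experiment be confined to $[0,1]$. If $\sigma\le1.48$, then $e(1)\le1/4$, and convexity gives $e(d)\le1/2-d/4$. Hence $R^*\le1/4$, and $\kappa\le2R^*$ already implies $\kappa\le1/2$.

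For a counterexample without the proviso, let $\sigma\to\infty$ and set $\varepsilon=2\Phi(1/\sigma)-1$. For large $\sigma$, the function $d\,e(d)$ increases on $[0,1]$, so $2R^*=1-\varepsilon$. Take $\kappa=1-\varepsilon$ and two covariate cells with probabilities $3/4$ and $1/4$. Use $\delta^G$ in the first cell and $\lambda\delta^G+(1-\lambda)/2$ in the second. Uniformly over states, twice the regret is
$$\frac{3|\tau_1|+|\tau_2|}{4}-\varepsilon\,\frac{3\tau_1+\tau_2}{4}\cdot\frac{3\tau_1+\lambda\tau_2}{4}+o(\varepsilon).$$
At a maximum, both $|\tau_1|$ and $|\tau_2|$ must be $1-O(\varepsilon)$. Among such states there are two cases:

- With equal signs, the largest value is $1-\varepsilon(3+\lambda)/4+o(\varepsilon)$.
- With opposite signs, Assumption 1 gives $|\tau_1|+|\tau_2|\le2-2\varepsilon$, so the first term is at most $1-\varepsilon/2$. Cell means $(0,1)$ and $(1-\varepsilon,\varepsilon)$ attain this. The largest value is $1-\varepsilon(7-\lambda)/8+o(\varepsilon)$.

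Twice the maximal regret is therefore $1-3\varepsilon/4+o(\varepsilon)$ for the pooled rule, $\lambda=1$, but only $1-5\varepsilon/6+o(\varepsilon)$ for $\lambda=1/3$. So pooling does not achieve minimax regret for large $\sigma$. ∎
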